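# A Reflection-Based Approach for Conditioning Gaussian Processes on Functional Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian process model is sometimes required to agree with a known function on a whole subset of its domain. Nicholson, Kiessler and Brown showed that conditioning on more and more points of such a subset gives a tight sequence of processes, whose weak limit has a mean and covariance given by reproducing kernel Hilbert space inner products. We give a short, self-contained proof of this theorem. The main step is a Gaussian form of a classical reflection argument: every orthogonal projection of the centered prior is half the difference of two copies of that prior. A single compact set therefore controls all such projections, and this yields both tightness and convergence. The proof needs no regularity estimates for the conditional kernels, no theorem of Prokhorov, and no convergence theorem for vector-valued martingales or random series. It applies to every prior with continuous paths.

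## 1 Introduction

Gaussian processes owe much of their use in statistics to the ease with which they are conditioned on finitely many observations. In some problems, however, the unknown function is prescribed on an infinite set, such as the boundary of a region. A natural response is to condition on many points of that set. One then wants to know that the resulting random functions converge as points are added, and that the limit is the process conditioned on the whole set.

To be specific, let $T\subset\mathbb R^d$ be compact, and let $X^0=\{X^0_s;\,s\in T\}$ be a Gaussian process with continuous mean $\mu$ and continuous covariance kernel $k$. Let $g$ be a function on an arbitrary nonempty set $T_0\subset T$, and let $\{t_n\}$ be a dense sequence in $T_0$, with repetitions allowed. Write $\mathbf t=(t_1,\dots,t_N)^\top$. Conditioning on the values $g(\mathbf t)$ produces a Gaussian process $X^N$ with mean and covariance

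$$\mu_0^N(s)=\mu(s)+k(s,\mathbf t)\,k(\mathbf t,\mathbf t)^{+}\big(g(\mathbf t)-\mu(\mathbf t)\big),\tag{1}$$

$$k_0^N(s,u)=k(s,u)-k(s,\mathbf t)\,k(\mathbf t,\mathbf t)^{+}k(\mathbf t,u),\tag{2}$$

where $+$ denotes the pseudoinverse and $N=0$ gives the prior. Let $\mathcal H(T_0)$ be the reproducing kernel Hilbert space (RKHS) of $k$ on $T_0$, and put $k_s=k(\cdot,s)$. We assume throughout that

$$h:=g-\mu|_{T_0}\in\mathcal H(T_0).$$

The candidate limit is the Gaussian process $X$ with mean and covariance

$$\mu_0(s)=\mu(s)+\langle k_s|_{T_0},h\rangle_{\mathcal H(T_0)},\tag{3}$$

$$k_0(s,u)=k(s,u)-\langle k_s|_{T_0},k_u|_{T_0}\rangle_{\mathcal H(T_0)}.\tag{4}$$

The main result of Nicholson et al. [2022] is their Theorem 4.2 together with the conclusions drawn directly after it. It states that $\{X^N\}$ is tight in $C(T)$, that $X^N\Rightarrow X$, and that $X$ is a version of $X^0$ conditioned on $X^0|_{T_0}=g$. They assume that $k$ is Hölder continuous and universal on $T_0$, and that $g$ and $\mu|_{T_0}$ both lie in $\mathcal H(T_0)$. Their proof bounds the Hölder norms of the kernels $k_0^N$ uniformly in $N$ and applies the Kolmogorov–Chentsov tightness criterion. The passage from tightness and finite-dimensional convergence to weak convergence then rests on Prokhorov's theorem.

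Several other treatments are available. LaGatta [2010] constructed conditional laws that depend continuously on the data, under an additional condition on the covariance. Owhadi and Scovel [2015] described Gaussian conditioning in Hilbert space by means of shorted operators. Steinwart [2024] proved weak convergence of finite-dimensional conditioning, for almost every observation, in arbitrary separable Banach spaces. His results need no Hölder condition, and they rely on Banach space valued martingales. Winkle et al. [2025] represent the conditional expectation as a norm convergent Gaussian series and relate it to orthogonal projections. Norm convergence of such series goes back to Itô and Nisio [1968] and Jain and Kallianpur [1970].

Our argument starts from the fact that $I-2\Pi$ is an isometry whenever $\Pi$ is an orthogonal projection. If $W$ is the centered prior, then $W'=(I-2\Pi)W$ has the same law as $W$, and

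$$\Pi W=\tfrac12(W-W').$$

A centered conditional process is a projection of $W$, and this gives tightness. The difference of two centered conditional processes is also a projection of $W$, and this gives convergence.

The devices we use have known sources. Itô and Nisio [1968] obtained tightness of sums of independent symmetric random vectors from reflection and a compact set of the form $\frac12(L-L)$. The use of tightness to pass from scalar to norm convergence also appears in proofs of their theorem [Ledoux and Talagrand, 1991, Chapter 2; Hytönen et al., 2017, Chapter 6]. The representation of a conditional process as a mean plus a residual of the prior is Matheron's rule [see Wilson et al., 2021]. Our contribution is a proof of the conditioning theorem that applies these ideas directly to projections, where the required symmetry is an identity of covariances.

Section 2 fixes notation and lists the standard facts we use. Section 3 expresses (1)–(4) through projections of the prior. Section 4 proves the theorem, and Section 5 compares the proof with earlier ones. No result from the works discussed above is assumed.

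## 2 Preliminaries

Put $W=X^0-\mu$. For $A\subset T$, let $\mathcal G(A)$ be the closed linear span of $\{W_t;\,t\in A\}$ in $L^2(\mathbb P)$, whose norm we write as $\|\cdot\|_2$. The elements of $\mathcal G(T)$ are centered and jointly Gaussian, so mutually orthogonal families of them are independent.

### 2.1 Reproducing Kernel Hilbert Spaces

The space $\mathcal H(A)$ is the Hilbert space of functions on $A$ in which the functions $k_t|_A$, $t\in A$, span a dense subspace and satisfy $\langle f,k_t|_A\rangle_{\mathcal H(A)}=f(t)$. For $s,t\in A$ we have

$$\langle k_s|_A,k_t|_A\rangle_{\mathcal H(A)}=k(s,t)=E[W_sW_t].$$

Hence $k_t|_A\mapsto W_t$ extends to an isometric isomorphism $J_A:\mathcal H(A)\to\mathcal G(A)$, known as Loève's isometry [Berlinet and Thomas-Agnan, 2004]. The reproducing property becomes

$$f(t)=E[(J_Af)\,W_t],\qquad f\in\mathcal H(A),\ t\in A.\tag{5}$$

### 2.2 Random Continuous Functions

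We use three basic facts about the separable Banach space $(C(T),\|\cdot\|_\infty)$; see Billingsley [1999] and Kallenberg [1997].

**(F1)** Its Borel $\sigma$-field is generated by the point evaluations. Laws and independence of continuous processes are therefore determined by finite-dimensional distributions.

**(F2)** A single random element of $C(T)$ lies in a compact set with probability as close to one as we wish [Billingsley, 1999, Theorem 1.3].

**(F3)** A sequence of random elements that is Cauchy in probability converges in probability. Convergence in probability implies weak convergence, and almost sure convergence along a subsequence.

## 3 Representing the Mean and Covariance

This section uses the continuity of $k$ but no property of the sample paths.

### 3.1 Derivation

In $\mathcal G(T)$, let $\Pi_N$ be the orthogonal projection onto the span of $W_{t_1},\dots,W_{t_N}$, and let $\Pi_\infty$ be the orthogonal projection onto $\mathcal G(T_0)$. For finite $N$, the normal equations of least squares show that $\Pi_NW_s$ equals

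$$S^N_s:=k(s,\mathbf t)\,k(\mathbf t,\mathbf t)^{+}W_{\mathbf t}.\tag{6}$$

The process $S^N$ has continuous paths because $k$ is continuous. Put $Z=J_{T_0}h$, and write $\mu_0^\infty=\mu_0$ and $k_0^\infty=k_0$.

**Proposition 3.1.** *For every $s\in T$ we have $k_s|_{T_0}\in\mathcal H(T_0)$, so (3) and (4) are well defined. For $0\le N\le\infty$,*

$$\mu_0^N(s)=\mu(s)+E[Z\,\Pi_NW_s],\qquad k_0^N(s,u)=E\big[(I-\Pi_N)W_s\cdot(I-\Pi_N)W_u\big].\tag{7}$$

*Proof.* By (5), the function $J_{T_0}^{-1}\Pi_\infty W_s$ takes the value $E[(\Pi_\infty W_s)W_t]=k(s,t)$ at each $t\in T_0$. Thus $k_s|_{T_0}\in\mathcal H(T_0)$ and $J_{T_0}(k_s|_{T_0})=\Pi_\infty W_s$. Applying $J_{T_0}$ inside the inner products in (3) and (4) gives (7) for $N=\infty$.

For finite $N$, the last expectation in (7) equals $k(s,u)-E[S^N_sW_u]$. Substituting (6), and using $E[ZW_{t_n}]=h(t_n)$ from (5), turns (7) into (1) and (2). ∎

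It follows that $\mu_0^N(s)+(I-\Pi_N)W_s$ defines a Gaussian process with mean $\mu_0^N$ and covariance $k_0^N$. For $t\in T_0$ we have $\Pi_\infty W_t=W_t$, so $\mu_0(t)=g(t)$ and $k_0(t,t)=0$.

*Remark.* This also recovers Theorems 3.1 and 3.2 of Nicholson et al. [2022]. Let $P$ be the orthogonal projection of $\mathcal H(T)$ onto $\mathcal H_0=\{f: f|_{T_0}=0\}$. By (5), $J_T$ maps $\mathcal H_0^\perp$ onto $\mathcal G(T_0)$, and the isometric isomorphism $J_{T_0}^{-1}J_T:\mathcal H_0^\perp\to\mathcal H(T_0)$ is restriction to $T_0$. So (7) reads $k_0(s,u)=\langle Pk_s,k_u\rangle_{\mathcal H(T)}$ and, when $\mu$ and $g$ are given as elements of $\mathcal H(T)$, $\mu_0=P\mu+(I-P)g$.

### 3.2 Limits

The map $t\mapsto W_t$ is continuous into $L^2(\mathbb P)$, so the variables $W_{t_n}$ span a dense subspace of $\mathcal G(T_0)$. Hence $\Pi_N\xi\to\Pi_\infty\xi$ in $L^2(\mathbb P)$ for every $\xi\in\mathcal G(T)$. Since $\Pi_\infty Z=Z$, equation (7) gives $\mu_0(s)-\mu_0^N(s)=E[(Z-\Pi_NZ)W_s]$. By the Cauchy–Schwarz inequality,

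$$\|\mu_0-\mu_0^N\|_\infty\le\|Z-\Pi_NZ\|_2\,\max_{s\in T}k(s,s)^{1/2}\longrightarrow0.\tag{8}$$

The functions in (1) are continuous, so $\mu_0^N\to\mu_0$ in $C(T)$.

## 4 Weak Convergence and the Conditional Distribution

The Hölder condition serves only to give the prior continuous paths. This is a classical fact, proved by Kolmogorov's dyadic argument. We include a proof that works on an arbitrary compact set.

**Lemma 4.1.** *If $k$ is $\gamma$-Hölder continuous on $T\times T$ for some $\gamma>0$, then $W$ has a continuous version.*

*Proof.* The hypothesis gives $\|W_s-W_t\|_2\le B|s-t|^{\gamma/2}$ for some constant $B$. Let $D_m$ be a maximal subset of $T$ whose points are at least $2^{-m}$ apart. It has $O(2^{md})$ points, and every $t\in T$ is at distance less than $2^{-m}$ from one of them. Let $V^m_t$ be the average of the $W_u$, $u\in D_m$, with weights proportional to $(2^{-m}-|t-u|)_+$. Then $V^m$ has continuous paths, and $\|V^m_t-W_t\|_2\le B2^{-m\gamma/2}$.

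Each difference $V^{m+1}_t-V^m_t$ is a convex combination of increments $W_v-W_u$ with $u\in D_m$, $v\in D_{m+1}$ and $|u-v|<2^{1-m}$. There are $O(2^{2md})$ such pairs in all. The increments are centered Gaussian, so for fixed $p\ge1$,

$$E\|V^{m+1}-V^m\|_\infty\le\Big(\sum_{(u,v)}E|W_v-W_u|^p\Big)^{1/p}=O\big(2^{m(2d/p-\gamma/2)}\big).$$

This is summable when $p>4d/\gamma$. Hence $V^m$ converges uniformly almost surely, and its limit is a continuous version of $W$. ∎

From now on $W$ is taken to have continuous paths. The next lemma is the central step.

**Lemma 4.2.** *For every $\eta>0$ there is a compact set $K\subset C(T)$ with the following property. If $\Pi$ is any orthogonal projection in $\mathcal G(T)$, and $Y$ is a continuous process with $Y_s=\Pi W_s$ a.s. for each $s\in T$, then $\mathbb P(Y\notin K)\le\eta$.*

*Proof.* By (F2), choose a compact set $L$ with $\mathbb P(W\notin L)\le\eta/2$. The set $K=\{(f_1-f_2)/2:\ f_1,f_2\in L\}$ is compact.

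The continuous process $W'=W-2Y$ satisfies $W'_s=(I-2\Pi)W_s$. Since $I-2\Pi$ is an isometry of $\mathcal G(T)$, the process $W'$ is centered Gaussian with covariance $k$. By (F1), it has the law of $W$. Finally, $Y=(W-W')/2$ lies in $K$ whenever $W$ and $W'$ both lie in $L$. ∎

We apply the lemma twice, first to $I-\Pi_N$ and then to $\Pi_M-\Pi_N$.

**Theorem 4.3.** *Let $\mu$ and $k$ be continuous, and let $g-\mu|_{T_0}\in\mathcal H(T_0)$. Suppose that $k$ is $\gamma$-Hölder continuous or, more generally, that $X^0$ has a continuous version. Then $X^N$ and $X$ can be realized as continuous processes on one probability space, so that:*

1. *$\{X^N\}$ is tight in $(C(T),\|\cdot\|_\infty)$;*
2. *$\|X^N-X\|_\infty\to0$ in probability, and in particular $X^N\Rightarrow X$;*
3. *almost surely, $X_t=g(t)$ for all $t\in T_0$.*

*Proof.* By Proposition 3.1 we may take

$$X^N=\mu_0^N+W-S^N.$$

Fix $\eta>0$, and let $K$ be the set given by Lemma 4.2.

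*Tightness.* By (8), the set $\mathcal M=\{\mu_0^N:0\le N\le\infty\}$ is compact in $C(T)$. Lemma 4.2 with $\Pi=I-\Pi_N$ shows that each $X^N$ lies in the compact set $\mathcal M+K$ with probability at least $1-\eta$.

*Convergence.* Fix $\epsilon>0$. The open sets $\{f:\|f\|_\infty<|f(s)|+\epsilon\}$, $s\in T$, cover $C(T)$. Hence those indexed by some finite set $F\subset T$ cover $K$. For $M\ge N$, the operator $\Pi_M-\Pi_N$ is an orthogonal projection, because the ranges of the $\Pi_N$ increase. Lemma 4.2 and Chebyshev's inequality give

$$\mathbb P\big(\|S^M-S^N\|_\infty>2\epsilon\big)\le\eta+\epsilon^{-2}\sum_{s\in F}\|\Pi_MW_s-\Pi_NW_s\|_2^2.$$

By Section 3.2, the finite sum tends to zero as $M,N\to\infty$. Since $\eta$ and $\epsilon$ are arbitrary, $\{S^N\}$ is Cauchy in probability. By (F3) it converges in probability to a random element $S$ of $C(T)$, and necessarily $S_s=\Pi_\infty W_s$ a.s. for each $s$.

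Set $X=\mu_0+W-S$. By (7), this is a Gaussian process with mean $\mu_0$ and covariance $k_0$. By (8), $\|X^N-X\|_\infty\to0$ in probability.

*Values on $T_0$.* Almost surely $W-S$ vanishes at every $t_n$, and so on all of $T_0$ by continuity. We saw in Section 3.1 that $\mu_0=g$ on $T_0$. ∎

It remains to identify $X$ with the conditioned process. Give $\mathbb R^{T_0}$ the product $\sigma$-field, and put $\mathcal F_0=\sigma(X^0_t;\,t\in T_0)$. Let $R=W-S$, a continuous centered Gaussian process with covariance $k_0$.

**Theorem 4.4.** *Under the assumptions of Theorem 4.3, there is a measurable map $m:\mathbb R^{T_0}\to C(T)$, not depending on $g$, such that*

$$\kappa(y,\cdot)=\mathbb P\big(m(y)+R\in\cdot\,\big)$$

*is a regular conditional distribution of $X^0$ given $X^0|_{T_0}=y$. For every $g\in\mu|_{T_0}+\mathcal H(T_0)$, the measure $\kappa(g,\cdot)$ is the law of the corresponding process $X$.*

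*Proof.* Let $m_N(y)\in C(T)$ be the right side of (1) with $y$ in place of $g$. Each $m_N$ is measurable, and $m_N(X^0|_{T_0})=\mu+S^N$. By (F3), choose a subsequence with $S^{N_j}\to S$ almost surely. Define $m(y)=\lim_j m_{N_j}(y)$ on the measurable set where this limit exists in $C(T)$, and $m(y)=\mu$ elsewhere. Then

$$X^0=m(X^0|_{T_0})+R\quad\text{a.s.}$$

Every $R_s=(I-\Pi_\infty)W_s$ is orthogonal to $\mathcal G(T_0)$, so $R$ is independent of $X^0|_{T_0}$. The first assertion now follows from Fubini's theorem. The second holds because $m(g)=\mu_0$ by (8). ∎

A regular conditional distribution can be altered on a null set, and the event $\{X^0|_{T_0}=g\}$ is usually null. For a prescribed $g$, it is Theorem 4.3 that singles out the law of $X$: this law is the limit of finite conditioning along every dense sequence in $T_0$.

The same decomposition gives the optimality statement of Nicholson et al. [2022, Theorem 4.3]. Since $R_s$ is centered and independent of $\mathcal F_0$, any $\mathcal F_0$-measurable predictor $\hat X_s$ satisfies

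$$E\big[(X^0_s-\hat X_s)^2\big]=k_0(s,s)+E\big[(\mu(s)+S_s-\hat X_s)^2\big].$$

Thus $\mu(s)+S_s=E[X^0_s\mid\mathcal F_0]$ minimizes the mean square error, and the minimum is $k_0(s,s)$.

## 5 Conclusions

Once the prior has continuous paths, the conditioning theorem follows from one reflection, one finite subcover and Chebyshev's inequality. Compared with the original proof, this removes the uniform Hölder estimates, the moment criterion for tightness and Prokhorov's theorem. Compared with the martingale approach, it needs no integrability of $\|W\|_\infty$, no vector-valued conditional expectation and no martingale convergence theorem. Compared with a derivation from the Itô–Nisio theorem, it needs no expansion into independent summands, characteristic functionals or maximal inequalities. The last two approaches also give almost sure convergence of the full sequence in general Banach spaces, which is not part of the theorem considered here.

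The proof also weakens the hypotheses of the original statement. Universality is never used, and only the difference $g-\mu|_{T_0}$ has to lie in $\mathcal H(T_0)$. Outside Lemma 4.1, $T$ may be any compact metric space. The remaining assumption of continuous prior paths cannot be dropped: $X^N-X^0=\mu_0^N-\mu-S^N$ is always continuous, so $X^N$ has a continuous version only if $X^0$ does.
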